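\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Model Parallelism for Deep ReLU Networks: Global Optimality in a Number of Rounds Independent of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layer-splitting methods such as the parallel deep learning ADMM (pdADMM) update all layers at once. This gives a real speedup only if the number of iterations does not grow with the depth. We prove that depth can be removed from the iteration count, even for global minimization of the unrelaxed training risk. The setting is a plain ReLU network of depth $L$ and free width whose weight matrices have bounded spectral norm, with $n$ arbitrary samples and a convex Lipschitz risk. We show that every such network is matched on the samples, up to normalized error $\varepsilon$, by a network of the same depth and norm bound that is generated from only $\tilde O(\varepsilon^{-4})$ hidden layers. This number depends on neither $L$ nor the data. As a result, a gradient-free alternating method comes within $\varepsilon$ of the global optimum in $\tilde O(\varepsilon^{-12}\log n)$ rounds, after which all $L$ weight matrices are computed simultaneously in closed form. In each round, every worker solves a convex problem in at most one hidden layer. We count these solves and do not claim that they take polynomial time in general. The result cannot be obtained by truncating the network, because some data sets need depth $n^{\Omega(1)}$ even for constant $\varepsilon$.
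\end{abstract}

\section{Introduction}
Backpropagation visits the layers of a network one after another, so every gradient takes time proportional to the depth $L$. Splitting methods try to remove this cost. They make the activations free variables and give each layer its own subproblem \cite{mac,taylor,dladmm}. Wang, Chai, Cheng and Zhao \cite{pdadmm} went further by keeping separate copies of the output of one layer and the input of the next. Their algorithm, pdADMM, updates all layers concurrently, and its measured speedup per epoch grows linearly with $L$.

Two questions remain. The first is whether the speedup survives when iterations are counted. In pdADMM the labels travel at most one layer per iteration, so the first layer does not see them for $\Omega(L)$ iterations. The second is how good the trained network is. The guarantee in \cite{pdadmm} concerns critical points of a penalized problem, and it does not bound the risk of the network that is returned.

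In this paper we show that, for ReLU networks with bounded spectral norms, a different splitting settles both questions. The main step uses a property of the ReLU. A layer changes the geometry of the samples to first order in the part that it clips, but the loss that it incurs on top of this change is of second order. These losses sum to at most the variance of the input, whatever the depth. Clipping slightly harder therefore makes a network run slightly faster at a small total cost. We spend the layers saved on averaging the network over shifts in depth. The averaged network varies so slowly that a bounded number of layers describes it. The contributions are as follows:
\begin{itemize}
\item We prove a coarsening theorem. Up to error $\varepsilon$, training at depth $L$ is a convex problem with $O(\varepsilon^{-4}\log(2/\varepsilon))$ stages of one hidden layer each. Neither the depth nor the norm bound is increased (Theorem \ref{thm:coarse}).
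\item We give a model-parallel algorithm that is $\varepsilon$-optimal among depth-$L$ networks of all widths after $O(\varepsilon^{-12}\log^2(2/\varepsilon)\log n)$ rounds. It performs no forward or backward pass (Theorem \ref{thm:main}). Its output can be thinned to width $n\log(nL)\,\mathrm{poly}(1/\varepsilon)$ (Theorem \ref{thm:width}).
\item We show that a single one-layer program determines the depth that a data set needs, up to a factor $O(\varepsilon^{-4})$, and that this depth can be a power of $n$ (Theorems \ref{thm:one} and \ref{thm:deep}).
\end{itemize}
These are results about training risk and about the number of exact subproblem solves. They do not describe the iterates of pdADMM itself, and the powers of $\varepsilon$ are too large for practical use. The cost of a subproblem is discussed in Section \ref{sec:sub}.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:alg} gives the reformulation and the algorithm, and Section \ref{sec:conv} proves the guarantees. Section \ref{sec:depth} studies how much depth is needed, and Section \ref{sec:concl} concludes.

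\section{Related Work}\label{sec:related}
\textbf{Splitting methods for deep learning.} Auxiliary activations were used in \cite{mac,taylor}. Convergence to critical or KKT points is proved in \cite{dladmm,pdadmm,zeng}, and for orthogonal weights in \cite{wangxu}. Akiyama \cite{akiyama} obtains global minima by block coordinate descent when the inputs are linearly independent, using strictly monotone activations or skip connections. We assume nothing about the data, and the optimal risk need not be zero.

\textbf{Model parallelism.} Multigrid methods coarsen residual networks along their depth by viewing them as discretized differential equations \cite{gunther,jiang}. Cyclic reduction \cite{deeppcr} and tree-structured training \cite{tree} shorten a single step to $O(\log L)$ sequential operations. We know of no bound for these methods on the distance to the global optimum. A plain network has no small step size that would justify coarsening, so Theorem \ref{thm:coarse} has to create the required smoothness. The lower bounds of \cite{colin} treat the layers as black boxes and do not apply here.

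\textbf{Convex formulations.} Convex formulations are known for two-layer networks \cite{bach,pilanci}, for parallel deep architectures \cite{parallel}, and for kernel or infinite-width models of deep networks \cite{aslan,fang}. The closest work is that of Jacot et al.\ \cite{jacot}, who introduced the cone of Gram matrices before and after an activation and bounded the width by Carath\'eodory's theorem. They use weight decay, under which the problem is only partially convex.

\textbf{Spectrally bounded networks.} Spectral bounds are a standard regularizer \cite{miyato}. Goujon \cite{goujon} proved that plain ReLU networks with weights of spectral norm at most one are dense in the $1$-Lipschitz maps, uniformly on compact sets. See \cite{murari} for other architectures and \cite{depthbounds} for depth bounds. These papers concern approximation.

\textbf{Borrowed ideas.} Barnum, Saks and Szegedy \cite{bss} eliminated the unitary layers of a quantum query algorithm by passing to Gram matrices. Belovs and Yolcu \cite{belovs} move a Gram matrix along a straight line with the help of a small borrowed state. Our stages adapt their device, and Theorem \ref{thm:one} is an analogue of the tightness of the adversary bound \cite{reichardt}. That argument multiplies the number of layers by a power of $1/\varepsilon$. Avoiding this factor is the new step in Theorem \ref{thm:coarse}. The analysis of the iteration follows \cite{csiszar,chen}, and the sampling of neurons follows \cite{spielman}.

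\section{Depth-Coarsened Splitting Algorithm}\label{sec:alg}
Section \ref{sec:back} states the training problem and its coarse version. Section \ref{sec:sub} describes the subproblems and the recovery of the weights.

\subsection{Background}\label{sec:back}
\begin{table}
\centering
\caption{Important Notations}\label{tab:notation}
\begin{tabular}{cl}
\hline
Notation & Description\\ \hline
$L$, $N$ & Number of layers, and $N=L-1$ hidden layers.\\
$X$, $n$ & Input matrix, with one column for each of $n$ samples.\\
$\sigma$ & The ReLU, applied entrywise.\\
$g(A)$ & Centered Gram matrix of the columns of $A$.\\
$r^2$ & Variance of the input, $\tr g(X)$.\\
$R$, $\kappa$ & Risk function and its Lipschitz constant.\\
$q$, $J$ & Number of stages, and number of layers per stage.\\
$P_s$, $Q_s$ & Input and output Gram matrices of stage $s$.\\
$M_s$ & Consensus value of $Q_s$ and $P_{s+1}$.\\
$\|S\|_1$, $S_+$ & Trace norm and positive part of a symmetric matrix.\\
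\hline
\end{tabular}
\end{table}
Table \ref{tab:notation} lists the notation. Let $L,n\ge2$. We study the feed-forward problem of \cite{pdadmm} with a spectral bound on each layer.

\begin{problem}\label{p1}
Over all hidden widths, weights and biases, find
\begin{align*}
R_L^*=\inf\ &R(Z_L)\\
\text{s.t. }&Z_l=W_lU_{l-1}+b_l\one^T,\ \|W_l\|_2\le1\ \ (1\le l\le L),\\
&U_0=X,\quad U_l=\sigma(Z_l)\ \ (1\le l\le N).
\end{align*}
\end{problem}
By homogeneity, bounds $\|W_l\|_2\le s_l$ reduce to this case on multiplying $X$ by $\prod_ls_l$. The scale $r$ then includes this product.

Let $H=I-\one\one^T/n$. For a matrix $A$ with $n$ columns, put
\[
g(A)=HA^TAH/n .
\]
This matrix ignores biases and is additive when rows are stacked. Also $g(WA)\preceq g(A)$ if $\|W\|_2\le1$. We regard Gram matrices as operators on $\one^\perp$, write $\mathbb S_+$ for the positive semidefinite operators on that space, and assume $r>0$. For a pre-activation matrix $Z=U-V$ with $U=\sigma(Z)$ and $V=\sigma(-Z)$, put
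\begin{gather*}
G(Z)=g(Z),\quad K(Z)=g(U),\quad B(Z)=g(V),\\
C(Z)=H(U^TV+V^TU)H/n .
\end{gather*}
Expanding $g(U-V)$ shows that the activation changes the Gram matrix by
\begin{equation}\label{eq:KG}
K(Z)-G(Z)=C(Z)-B(Z).
\end{equation}
A stage applies the same change $J$ times.

\begin{definition}[Stage]\label{def:stage}
A pair $(P,Q)\in\mathbb S_+^2$ belongs to $\mathscr D_J$ if there is a matrix $Z$, called a witness, such that $K=K(Z)$ and $G=G(Z)$ satisfy
\[
K\preceq P+\tfrac1J(Q-P),\quad K\preceq Q,\quad Q-P\preceq J(K-G).
\]
\end{definition}
The first two conditions say that the neurons of $Z$ fit in each of the $J$ layers on the line from $P$ to $Q$. Given $0<\delta\le1/10$, we set
\begin{equation}\label{eq:qJ}
\begin{gathered}
q_0=\lceil\delta^{-2}\ln(2/\delta)\rceil,\\
J=\max\{1,\lfloor N/q_0\rfloor\},\qquad q=\lfloor N/J\rfloor .
\end{gathered}
\end{equation}
Then $q<2q_0$ and $qJ\le N<(q+1)J$. Moreover $q\ge q_0$ if $J>1$. Let $\Omega=\{S\in\mathbb S_+:\tr S\le2r^2\}$ and $\nu>0$. The coarse problem is the following.

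\begin{problem}\label{p2}
\begin{align*}
\min\ &F=R(Y)+\nu\tr(Q_0-g(X))_+\\
\text{s.t. }&(P_s,Q_s)\in\mathscr D_J\ \ (1\le s\le q),\quad g(Y)\preceq P_{q+1},\\
&P_{s+1}=Q_s\in\Omega\ \ (0\le s\le q).
\end{align*}
\end{problem}
The constraint $P_{s+1}=Q_s$ is the consensus constraint of pdADMM, imposed on Gram matrices. The size of Problem \ref{p2} is bounded independently of $L$.

Violations of consensus must be controlled in trace norm, where a Euclidean analysis loses a power of $n$. We therefore penalize them by the relative entropy
\[
D(S\|M)=\tr(S\ln S-S\ln M-S+M),
\]
with weight $\rho>0$. No multipliers are needed. Algorithm \ref{alg} gives the procedure.

\begin{algorithm}
\caption{Depth-Coarsened Splitting}\label{alg}
\begin{algorithmic}
\REQUIRE $X$, $R$, $L$, $\delta$, $\nu$, $\rho$, number of rounds $t$.
\ENSURE $W_l,b_l$ for $l=1,\dots,L$.
\STATE Set $q,J$ by \eqref{eq:qJ}, and $M_s^0=2r^2H/n$ for $0\le s\le q$.
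\FOR{$k=1,\dots,t$}
\STATE Solve \eqref{eq:in}, \eqref{eq:stage} and \eqref{eq:out} on $q+2$ workers in parallel.
\STATE Update all $M_s^k$ by \eqref{eq:M} in parallel.
\STATE $\Phi^k\leftarrow F^k+\nu\sum_{s=0}^q\|P_{s+1}^k-Q_s^k\|_1$, where $F^k$ is the current value of $F$.
\ENDFOR
\STATE Select the round with the smallest $\Phi^k$.
\STATE Compute all $W_l,b_l$ by \eqref{eq:T} and \eqref{eq:W} in parallel.
\end{algorithmic}
\end{algorithm}

\subsection{Solutions to All Subproblems}\label{sec:sub}
\noindent\textbf{1. Update $Q_0^k$.} The input worker solves
\begin{equation}\label{eq:in}
\min_{Q\in\Omega}\ \nu\tr(Q-g(X))_++\rho D(Q\|M_0^{k-1}).
\end{equation}
\textbf{2. Update $P_s^k,Q_s^k$.} Worker $s$, for $1\le s\le q$, solves
\begin{equation}\label{eq:stage}
\min_{(P,Q)\in\mathscr D_J\cap\Omega^2}D(P\|M_{s-1}^{k-1})+D(Q\|M_s^{k-1})
\end{equation}
and keeps a witness $Z^{(s)}$ with at most $n(n-1)$ rows (Lemma \ref{lem:convex}).

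\noindent\textbf{3. Update $P_{q+1}^k,Y^k$.} The output worker solves
\begin{equation}\label{eq:out}
\min_{P\in\Omega,\ g(Y)\preceq P}R(Y)+\rho D(P\|M_q^{k-1}).
\end{equation}
\textbf{4. Update $M_s^k$.} Neighboring workers compute
\begin{equation}\label{eq:M}
M_s^k=\exp\big(\tfrac12\ln Q_s^k+\tfrac12\ln P_{s+1}^k\big).
\end{equation}
\textbf{5. Recover $W_l,b_l$.} For $S\in\mathbb S_+$, let $\Lambda(S)$ be the $n\times n$ matrix $\sqrt n\,S^{1/2}$ plus a constant that makes all entries nonnegative. It passes through $\sigma$ unchanged, and $g(\Lambda(S))=S$. Layer $l=(s-1)J+j$, with $1\le j\le J$, receives the target pre-activation
\begin{equation}\label{eq:T}
\begin{gathered}
T_l=\begin{bmatrix}Z^{(s)}\\ \Lambda\big(S_{s,j}-K(Z^{(s)})\big)\end{bmatrix},\\
S_{s,j}=P_s+\tfrac jJ(Q_s-P_s).
\end{gathered}
\end{equation}
Set $T_l=\Lambda(Q_q)$ for $qJ<l\le N$, and $T_L=Y$. With $A_0=X$ and $A_l=\sigma(T_l)$, define
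\begin{equation}\label{eq:W}
\begin{aligned}
E_l&=\big(g(T_l)-g(A_{l-1})\big)_+,\\
W_l&=T_l\big(g(A_{l-1})+E_l\big)^\dagger A_{l-1}^T/n,\\
b_l&=(T_l-W_lA_{l-1})\one/n ,
\end{aligned}
\end{equation}
where $\dagger$ is the pseudoinverse. Each layer needs the results of at most two workers and waits for no other layer.

\noindent\textbf{Cost of a subproblem.} Problems \eqref{eq:in} and \eqref{eq:out} are explicit convex programs. Problem \eqref{eq:stage} is convex too, but it involves the cone
\[
\mathscr C=\{(G(Z),K(Z)):Z\text{ has $n$ columns}\},
\]
which is of completely positive type. We know no polynomial algorithm for it.

There is a tractable variant. Fix a finite dictionary $\mathcal V$ of nonzero nonnegative rows, each with a zero entry. Allow only neurons whose negative part is a multiple of some $v\in\mathcal V$. Such a neuron is either nonnegative or of the form $(u_v-t_vv)/\sqrt{t_v}$, where $u_v\ge0$ vanishes on the support of $v$. The restricted cone is thus described by $t_v\ge0$ and
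\[
K\succeq\sum_v\frac{g(u_v)}{t_v},\quad K-G=\sum_v\big(C(u_v-v)-t_vg(v)\big),
\]
with $u_v=0$ if $t_v=0$. The first condition is a linear matrix inequality by Schur complements, and the second is linear. Hence \eqref{eq:stage} becomes an explicit convex program of size polynomial in $n$ and $|\mathcal V|$. The proofs of Theorems \ref{thm:coarse}--\ref{thm:width} only rescale positive and negative parts of neurons. They therefore hold for this variant, with $R_L^*$ taken over the allowed networks.

\section{Convergence Analysis}\label{sec:conv}
We make one assumption, which concerns only the risk.

\begin{assumption}\label{ass}
$R$ is convex, $|R(Y)-R(Y')|\le\kappa\|Y-Y'\|_F/\sqrt n$ for some $\kappa>0$, and $b\mapsto R(Y+b\one^T)$ attains its minimum for every $Y$.
\end{assumption}
The root mean squared error satisfies it with $\kappa=1$. The mean cross-entropy satisfies it with $\kappa=\sqrt2$ if every class occurs. The lemmas below are proved in the Appendix. The first shows that the algorithm is well defined.

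\begin{lemma}[Convex Subproblems]\label{lem:convex}
$\mathscr C$ and $\mathscr D_J$ are closed convex cones, and a witness needs at most $n(n-1)$ rows. The minima in \eqref{eq:in}--\eqref{eq:out} are attained. All $P_s^k,Q_s^k,M_s^k$ lie in $\Omega$ and are positive definite on $\one^\perp$.
\end{lemma}

The second bounds the total amount that a network clips.

\begin{lemma}[Bounded Clipping]\label{lem:clip}
For a network feasible in Problem \ref{p1}, let $K_l=g(U_l)$, $B_l=B(Z_l)$ and $C_l=C(Z_l)$. Then, for $1\le l\le N$,
\[
K_l-K_{l-1}\preceq C_l-B_l,\quad \tr K_l\le r^2,\quad \sum_{i=1}^N\tr B_i\le r^2 .
\]
If $(P,Q)\in\mathscr D_J$ has witness $Z$, then $\tr Q+J\tr B(Z)\le\tr P$.
\end{lemma}

The third shows that depth does not amplify the defects at the interfaces.

\begin{lemma}[Weight Recovery]\label{lem:rec}
For arbitrary targets $T_1,\dots,T_L$, the weights \eqref{eq:W} satisfy $\|W_l\|_2\le1$, and the output of the network they define satisfies
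\[
\|Z_L-T_L\|_F^2/n\le\textstyle\sum_{l=1}^L\tr E_l .
\]
If $(P_s,Q_s)\in\mathscr D_J$ for $1\le s\le q$ and $g(Y)\preceq P_{q+1}$, then the targets of step 5 are well defined and
\[
\sum_l\tr E_l\le\eta:=\tr(Q_0-g(X))_++\sum_{s=0}^q\|P_{s+1}-Q_s\|_1 .
\]
\end{lemma}

Thus a coarse solution yields a network. The main structural result is the converse.

\begin{theorem}[Coarsening in Depth]\label{thm:coarse}
Let $0<\delta\le1/10$, and let $q,J$ be given by \eqref{eq:qJ}. For every network feasible in Problem \ref{p1}, with output $Z_L$, there are $M_0^*,\dots,M_q^*\in\Omega$ such that $(M_{s-1}^*,M_s^*)\in\mathscr D_J$ for $1\le s\le q$ and
\[
g(Z_L)\preceq M_q^*,\qquad\tr(M_0^*-g(X))_+\le8\delta r^2 .
\]
Consequently, the depth-$L$ network generated from the $q$ witnesses by step 5 reproduces $Z_L$ with root mean squared error at most $r\sqrt{8\delta}$.
\end{theorem}
\begin{proof}
We use the notation of Lemma \ref{lem:clip}. If $J=1$, then $q=N$, and we take $M_s^*=K_s$ with witnesses $Z_s$. Assume now $J>1$. Then $q\ge q_0$, so $e^{-q\delta^2}\le\delta/2$ and $q\delta\ge1$.

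\emph{Averaging over depth.} Let $\psi(x)=1/(1+e^{-\delta x/J})$, for which $|(\ln\psi')'|\le\delta/J$. Put
\[
h=(1+3\delta)J,\quad x_s=sh-q\delta J,\quad\alpha_{s,l}=\psi(x_s-l),
\]
and define, for $0\le s\le q$,
\[
\bar K_s=K_0+\sum_{l=1}^N\alpha_{s,l}(K_l-K_{l-1})=\sum_{l=0}^N\pi_{s,l}K_l .
\]
Here $\pi_{s,0}=1-\alpha_{s,1}$, $\pi_{s,N}=\alpha_{s,N}$, and $\pi_{s,l}=\alpha_{s,l}-\alpha_{s,l+1}$ otherwise. These weights are nonnegative and sum to one. For $l\ge1$ we have $\pi_{s,l}\ge\psi(x_s-l)-\psi(x_s-l-1)$. Since $x_0=-q\delta J$ and $x_q-N\ge2q\delta J-J\ge q\delta J$,
\begin{equation}\label{eq:ends}
\alpha_{0,1}\le\delta/2,\qquad1-\alpha_{q,N}\le\delta/2 .
\end{equation}

For $s,l\ge1$ let $\beta_{s,l}=\alpha_{s,l}-\alpha_{s-1,l}>0$, and consider the interval $\mathcal I=[x_{s-1}-l-1,\ x_s-l]$ of length $h+1$. We have $\beta_{s,l}\le h\max_{\mathcal I}\psi'$, while $\pi_{s-1,l}$ and $\pi_{s,l}$ are at least $\min_{\mathcal I}\psi'$. The ratio of this maximum to this minimum is at most $e^{\delta(h+1)/J}\le e^{2.3\delta}$. Moreover,
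\[
(1+3\delta)e^{2.3\delta}\le e^{5.3\delta}\le1+7\delta=:\lambda ,
\]
by convexity and $e^{0.53}<1.7$. Hence
\begin{equation}\label{eq:cap}
\beta_{s,l}/(\lambda J)\le\min\{\pi_{s-1,l},\pi_{s,l}\}.
\end{equation}

\emph{Clipping harder.} Let $V_l=\sigma(-Z_l)$. Form $Z^{(s)}$ by stacking, over $1\le l\le N$, the blocks
\[
\sqrt{\beta_{s,l}/(\lambda J)}\ (U_l-\lambda V_l).
\]
The matrices $U_l$ and $V_l$ are nonnegative with disjoint supports. So \eqref{eq:cap} gives
\begin{equation}\label{eq:fit}
K(Z^{(s)})=\sum_l\frac{\beta_{s,l}}{\lambda J}K_l\preceq\bar K_{s'}\quad(s'=s-1,s),
\end{equation}
and \eqref{eq:KG} gives
\begin{equation}\label{eq:move}
J\big(K(Z^{(s)})-G(Z^{(s)})\big)=\sum_l\beta_{s,l}(C_l-\lambda B_l).
\end{equation}

\emph{Paying for the extra loss.} Define
\[
M_s^*=\bar K_s+(\lambda-1)\sum_l(1-\alpha_{s,l})B_l+(1-\alpha_{q,N})K_N .
\]
By Lemma \ref{lem:clip},
\begin{align*}
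M_s^*-M_{s-1}^*&=\sum_l\beta_{s,l}\big(K_l-K_{l-1}-(\lambda-1)B_l\big)\\
&\preceq\sum_l\beta_{s,l}(C_l-\lambda B_l).
\end{align*}
Together with \eqref{eq:fit}, \eqref{eq:move} and $M_s^*\succeq\bar K_s$, this shows that $Z^{(s)}$ is a witness for $(M_{s-1}^*,M_s^*)\in\mathscr D_J$.

At the output, $\bar K_q\succeq\alpha_{q,N}K_N$, so $M_q^*\succeq K_N\succeq g(Z_L)$. At the input, $M_0^*\preceq g(X)+E$, where
\[
E=\sum_{l\ge1}\pi_{0,l}K_l+7\delta\sum_lB_l+(1-\alpha_{q,N})K_N\succeq0 .
\]
Since $\sum_{l\ge1}\pi_{0,l}=\alpha_{0,1}$, Lemma \ref{lem:clip} and \eqref{eq:ends} give $\tr E\le8\delta r^2$. In particular $\tr M_0^*\le2r^2$. The trace does not increase along a stage, so every $M_s^*$ lies in $\Omega$. The last claim is Lemma \ref{lem:rec} with $P_{s+1}=Q_s=M_s^*$ and $Y=Z_L$.
\end{proof}

The next lemma measures the progress of one round.

\begin{lemma}[Progress per Round]\label{lem:prog}
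Take a feasible point of Problem \ref{p2} with value $F^*$ and $P_{s+1}=Q_s=M_s^*$. Let $\Delta^k=2\sum_{s=0}^qD(M_s^*\|M_s^k)$. Then $\Delta^0\le4(q+1)r^2\ln(en)$, and for $k\ge1$,
\[
\Phi^k\le F^*+4(q+1)r^2\nu^2/\rho+\rho(\Delta^{k-1}-\Delta^k).
\]
\end{lemma}

Combining these results gives a global guarantee in which $L$ does not appear.

\begin{theorem}[Depth-Independent Convergence Rate]\label{thm:main}
Under Assumption \ref{ass}, let $0<\varepsilon\le1$ and run Algorithm \ref{alg} with
\begin{gather*}
\delta=\varepsilon^2/32,\qquad\nu=\kappa/(\varepsilon r),\qquad\rho=16(q+1)\nu/\varepsilon^2,\\
t=\lceil256(q+1)^2\varepsilon^{-4}\ln(en)\rceil .
\end{gather*}
It returns a network of depth $L$ and hidden widths at most $n^2$ that is feasible in Problem \ref{p1} and satisfies
\[
R(Z_L)\le R_L^*+\varepsilon\kappa r .
\]
The iteration uses $O(\varepsilon^{-4}\ln(2/\varepsilon))$ workers and $O(\varepsilon^{-12}\ln^2(2/\varepsilon)\ln n)$ rounds, with absolute constants.
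\end{theorem}
\begin{proof}
Let $R'$ be the risk of any feasible network. Theorem \ref{thm:coarse} gives a feasible point of Problem \ref{p2} with $F^*\le R'+8\delta\nu r^2$. Summing Lemma \ref{lem:prog} over $k$ and using $\Delta^t\ge0$, we get
\[
\min_{k\le t}\Phi^k\le F^*+4(q+1)r^2\Big(\frac{\nu^2}\rho+\frac{\rho\ln(en)}t\Big).
\]
In the selected round, $\Phi^k=R(Y)+\nu\eta$. By Lemma \ref{lem:rec} the returned network is feasible, and
\[
R(Z_L)\le R(Y)+\kappa\sqrt\eta\le\Phi^k+\kappa^2/(4\nu).
\]
Thus $R(Z_L)-R'$ is at most
\[
\frac{\kappa^2}{4\nu}+8\delta\nu r^2+\frac{4(q+1)r^2\nu^2}\rho+\frac{4(q+1)r^2\rho\ln(en)}t .
\]
Each of the four terms is at most $\varepsilon\kappa r/4$. Now take the infimum over $R'$. A hidden target has at most $n(n-1)+n$ rows, and the counts follow from $q<2q_0$.
\end{proof}

Finally, the layers of a stage can share out the neurons of its witness. This makes the width nearly linear in $n$. The proof is in the Appendix.

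\begin{theorem}[Nearly Linear Width]\label{thm:width}
In Theorem \ref{thm:main}, a randomized version of step 5 returns, with probability at least $0.99$, a feasible depth-$L$ network with $R(Z_L)\le R_L^*+2\varepsilon\kappa r$ and hidden widths
\[
O\big(\varepsilon^{-12}\ln^2(2/\varepsilon)\,n\ln(nL)\big).
\]
Its only additional communication is one prefix sum of $n\times n$ matrices in each stage.
\end{theorem}

\section{How Much Depth Is Needed}\label{sec:depth}
If the depth may grow by a factor depending on $\varepsilon$, then one worker suffices. For $\tau\ge0$ define
\begin{align*}
\Psi(\tau)=\inf_{Y,Z}\{R(Y):\ &g(Y)\preceq g(X)+C(Z),\\
&\tr(K(Z)+B(Z))\le2\tau\}.
\end{align*}
This program has one hidden layer. It is convex in $(Y,K,B,C)$, because the triples $(K(Z),B(Z),C(Z))$ form a convex cone under stacking and scaling.

\begin{theorem}[One-Layer Characterization]\label{thm:one}
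Under Assumption \ref{ass}, if $N\ge1$ and $N'\ge4N/\varepsilon^4$, then
\[
R^*_{N'+1}-\varepsilon\kappa r\le\Psi(r^2\sqrt N)\le R^*_{N+1}.
\]
\end{theorem}
\begin{proof}
Given a network with $N$ hidden layers, form $Z$ by stacking the blocks $N^{-1/4}U_l-N^{1/4}V_l$. Then $C(Z)=\sum_lC_l$, and summing Lemma \ref{lem:clip} gives
\begin{equation}\label{eq:adv}
\begin{gathered}
g(Z_L)\preceq g(X)+C(Z),\\
\tr(K(Z)+B(Z))\le2r^2\sqrt N .
\end{gathered}
\end{equation}
This proves the second inequality. Conversely, let $Y$ and $Z=U-V$ be feasible for $\Psi(r^2\sqrt N)$, with matrices $K,B,C$. Put $J=N'$ and $Z'=J^{-1/4}U-J^{-3/4}V$. Then $K(Z')=K/\sqrt J$ and $J(K(Z')-G(Z'))=C-B/\sqrt J$. So $Z'$ is a witness for the pair
\[
P=g(X)+(K+B)/\sqrt J,\qquad Q=g(Y)+K/\sqrt J .
\]
Apply Lemma \ref{lem:rec} with $q=1$, $Q_0=P_1=P$ and $Q_1=P_2=Q$. Then $\eta\le2r^2\sqrt{N/N'}\le\varepsilon^2r^2$, which proves the first inequality.
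\end{proof}

Theorem \ref{thm:main} would say little if a few layers were always almost as good as many. The next result rules this out. Its proof, in the Appendix, tests \eqref{eq:adv} against a suitable quadratic form.

\begin{theorem}[Depth Cannot Be Truncated]\label{thm:deep}
There is a constant $c>0$ such that, for infinitely many $n$, some $n$ unit vectors with labels $\pm1/2$ have the following property. For the root mean squared error, $R_L^*\ge1/4$ whenever $L\le n^c$, although $R_L^*\to0$ as $L\to\infty$.
\end{theorem}
On these data, for large $L$ and fixed $\varepsilon<1/4$, every $\varepsilon$-optimal network needs more than $n^c$ layers. Algorithm \ref{alg} still finds one in $O(\log n)$ rounds.

\section{Conclusion}\label{sec:concl}
For spectrally bounded ReLU networks, the number of one-layer problems needed for near-global training does not depend on the depth. The reason is that any such network can be averaged over depth at little cost, after which a bounded number of stages describes it. The stages are trained in parallel and the layers are then written down independently. Open questions include the best powers of $\varepsilon$, and whether the quadratic penalty of pdADMM can replace the relative entropy.

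\onecolumn
\section*{Appendix}
We use throughout that $\tr S_+=\max_{0\preceq\Pi\preceq I}\tr(\Pi S)$. This function of $S$ is monotone, convex and subadditive, and it is at most $\|S\|_1$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:convex}}
\begin{proof}
Stacking rows adds the pairs $(G,K)$, and multiplying a row by $a\ge0$ multiplies its pair by $a^2$. So $\mathscr C$ is the convex cone generated by single rows. A constant row gives the zero pair. A row of one sign can be shifted, keeping that sign, until it has a zero entry, and this does not change its pair. Hence $\mathscr C$ is generated by the image of the compact set $\{z:\tr g(z)=1,\ \min z\le0\le\max z\}$. This image lies in the hyperplane $\tr G=1$, so $\mathscr C$ is closed. The ambient space has dimension $n(n-1)$, and Carath\'eodory's theorem bounds the number of rows.

The set $\mathscr D_J$ is the projection of a closed convex cone in the variables $(P,Q,G,K)$. The eliminated variables satisfy $0\preceq K\preceq Q$ and $0\preceq G\preceq K+P/J$, so the projection is closed. Thus \eqref{eq:in} and \eqref{eq:stage} minimize continuous functions over compact sets. In \eqref{eq:out} the constraint is convex because $g$ is matrix convex. The function $\min_bR(Y+b\one^T)$ is Lipschitz in $YH$, and $(YH,P)$ ranges over a compact set, so this minimum is attained too.

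Suppose the $M_s^{k-1}$ are positive definite. Each subproblem has a positive definite feasible point, since $(P,P)\in\mathscr D_J$ with witness $0$. Move from a singular feasible point toward it along a segment. The entropy term has one-sided derivative $-\infty$, and the slopes of the other terms are bounded above by convexity. So no minimizer is singular. Finally, $M_s^k$ is positive definite by \eqref{eq:M}, and convexity of $\tr\exp$ gives
\begin{equation}\label{eq:trM}
2\tr M_s^k\le\tr Q_s^k+\tr P_{s+1}^k\le4r^2 .
\end{equation}
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:clip}}
\begin{proof}
Since $U,V\ge0$ have disjoint supports, $\tr C(Z)=\frac2n\tr(UHV^T)=-\frac2{n^2}(U\one)^T(V\one)\le0$. From $G(Z_l)\preceq K_{l-1}$ and \eqref{eq:KG} we get $K_l-K_{l-1}\preceq C_l-B_l$. Taking traces gives $\tr K_l+\tr B_l\le\tr K_{l-1}$, which telescopes from $\tr K_0=r^2$. The claim about stages follows by taking the trace of $Q-P\preceq J(C(Z)-B(Z))$.
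\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:rec}}
\begin{proof}
We use the factorization of Douglas \cite{douglas}. Fix $l$ and put
\[
\tilde T=T_lH/\sqrt n,\qquad\tilde A=\begin{bmatrix}A_{l-1}H/\sqrt n\\E_l^{1/2}\end{bmatrix},\qquad S=\tilde A^T\tilde A=g(A_{l-1})+E_l\succeq\tilde T^T\tilde T .
\]
Let $O=\tilde TS^\dagger\tilde A^T$. Since $\ker S\subseteq\ker\tilde T$, we have $O\tilde A=\tilde T$. Also $OO^T=\tilde TS^\dagger\tilde T^T\preceq I$. The first block of $O$ is $W_l$, because $S^\dagger=HS^\dagger H$. Write $O=[W_l,\ W_l']$. Then $\|W_l\|_2\le1$, and the definition of $b_l$ turns $O\tilde A=\tilde T$ into
\[
T_l=W_lA_{l-1}+b_l\one^T+\sqrt n\,W_l'E_l^{1/2}.
\]
Subtracting the true pre-activation $Z_l=W_lU_{l-1}+b_l\one^T$ gives
\[
T_l-Z_l=O\begin{bmatrix}A_{l-1}-U_{l-1}\\\sqrt n\,E_l^{1/2}\end{bmatrix},\qquad\text{so}\qquad\|T_l-Z_l\|_F^2\le\|A_{l-1}-U_{l-1}\|_F^2+n\tr E_l .
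\]
Since $A_0=U_0$ and $\|A_l-U_l\|_F\le\|T_l-Z_l\|_F$, the first claim follows by induction.

Now fix a stage, and let $K,G$ belong to its witness. By Definition \ref{def:stage}, $S_{s,j}\succeq K$ for $j=1$ and $j=J$, hence for all $1\le j\le J$. So \eqref{eq:T} is well defined, and\[
g(A_l)=S_{s,j},\qquad g(T_l)=S_{s,j}-(K-G)\preceq S_{s,j-1},
\]
where $S_{s,0}=P_s$. Thus $E_l=0$ for $j\ge2$, and also for $qJ<l\le N$. At the first layer of a stage $s\ge2$, $\tr E_l\le\|P_s-Q_{s-1}\|_1$. At the two ends, $\tr E_1\le\|P_1-Q_0\|_1+\tr(Q_0-g(X))_+$ and $\tr E_L\le\|P_{q+1}-Q_q\|_1$. These bounds sum to $\eta$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:prog}}
\begin{proof}
Let $S$ be the block diagonal matrix with the $2(q+1)$ blocks $Q_s^k,P_{s+1}^k$ for $0\le s\le q$. Let $M$ and $S^*$ have the same shape, with both blocks of index $s$ equal to $M_s^{k-1}$ and to $M_s^*$, respectively. Together, \eqref{eq:in}--\eqref{eq:out} minimize $F+\rho D(\cdot\|M)$ over a convex set that contains the comparison point. The directional derivative toward that point is nonnegative. By convexity of $F$,
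\[
F^k-F^*\le\rho\tr\big((\ln S-\ln M)(S^*-S)\big)=\rho\big(D(S^*\|M)-D(S^*\|S)-D(S\|M)\big).
\]
Here $D(S^*\|M)=\Delta^{k-1}$. By \eqref{eq:M} and \eqref{eq:trM}, $D(S^*\|S)-\Delta^k=\sum_s\tr(Q_s^k+P_{s+1}^k-2M_s^k)\ge0$. Therefore
\begin{equation}\label{eq:three}
F^k+\rho D(S\|M)\le F^*+\rho(\Delta^{k-1}-\Delta^k).
\end{equation}

Let $\Pi_1$ project onto the positive eigenspace of $S-M$, and let $\Pi_2=I-\Pi_1$. Put $a_i=\tr(\Pi_iS)$ and $m_i=\tr(\Pi_iM)$, omitting an index with $\Pi_i=0$. Relative entropy does not increase under a measurement \cite{lindblad}. With Taylor's theorem and the Cauchy--Schwarz inequality, this gives
\[
D(S\|M)\ge\sum_i\Big(a_i\ln\frac{a_i}{m_i}-a_i+m_i\Big)\ge\sum_i\frac{(a_i-m_i)^2}{2(a_i+m_i)}\ge\frac{\|S-M\|_1^2}{2\tr(S+M)} .
\]
As $\tr(S+M)\le8(q+1)r^2$, we obtain
\[
\nu\sum_s\|P_{s+1}^k-Q_s^k\|_1\le\nu\|S-M\|_1\le4\nu r\sqrt{(q+1)D(S\|M)}\le\rho D(S\|M)+\frac{4(q+1)r^2\nu^2}\rho .
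\]
With \eqref{eq:three} this proves the bound on $\Phi^k$. Finally, the eigenvalues of $M_s^*$ are at most $2r^2$, and $M_s^0=(2r^2/n)I$ on $\one^\perp$. So $D(M_s^*\|M_s^0)\le\tr(M_s^*)\ln n+\tr M_s^0\le2r^2\ln(en)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:width}}
\begin{proof}
Let $\gamma=\varepsilon^2/(6q)$ and $m=\lceil6n\gamma^{-2}\ln(800nL)\rceil$. Fix a stage $(P,Q)$, write $S_j=S_{s,j}$, and let $K,G,B,C$ belong to its witness. For the $a$-th row of the witness, with positive and negative parts $u_a,v_a$, put $w_a=(u_aH,\ \sqrt J\,v_aH)^T/\sqrt n\in\mathbb R^{2n}$. The matrix $\Sigma=\sum_aw_aw_a^T$ has diagonal blocks $K$ and $JB$, and its off-diagonal blocks sum to $\sqrt J\,C$. If $\Sigma=0$, discard the witness. Otherwise each layer $j$ of the stage draws $m$ rows independently. It picks row $a$ with probability $p_a=w_a^T\Sigma^\dagger w_a/\operatorname{rank}\Sigma$ and multiplies it by $(mp_a)^{-1/2}$. Denote the sample and its matrices by $\hat Z_j,\hat\Sigma_j,\hat K_j$, and so on.

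The matrix Bernstein inequality \cite{tropp} concerns a sum of independent centered symmetric matrices of order $d$, each of norm at most $b$, whose expected squares sum to a matrix of norm at most $v$. It states that the sum has norm at least $x$ with probability at most $2d\exp(-x^2/(2v+2bx/3))$. After conjugation by $(\Sigma^\dagger)^{1/2}$, the centered draws from $j$ layers have $d\le2n$, $b\le2n/m$ and $v\le2nj/m$. So each of the two-sided bounds
\begin{equation}\label{eq:bern}
\pm(\hat\Sigma_j-\Sigma)\preceq\gamma\Sigma,\qquad\pm\sum_{i\le j}(\hat\Sigma_i-\Sigma)\preceq\gamma\sqrt J\,\Sigma
\end{equation}
fails with probability at most $4n\exp(-3\gamma^2m/(16n))$. By a union bound, they hold in all layers with probability at least $0.99$.

Test the second bound in \eqref{eq:bern} on vectors $(x,x)$ and $(x,-x)$ and subtract. This gives $\sum_{i\le j}(\hat C_i-C)\succeq-\gamma(K+JB)$. Its lower diagonal block gives $\sum_{i\le j}(\hat B_i-B)\preceq\gamma\sqrt J\,B\preceq\gamma JB$. For $0\le j\le J$ define
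\[
\hat S_j=S_j+3\gamma(K+JB)+\sum_{i\le j}\big((\hat K_i-\hat G_i)-(K-G)\big).
\]
By \eqref{eq:KG}, $\hat S_j\succeq S_j+\gamma K$. Hence $\hat S_J\succeq Q$, and the first bound in \eqref{eq:bern} gives $\hat S_j\succeq(1+\gamma)K\succeq\hat K_j$ for $j\ge1$.

As the target of layer $j$, stack $\hat Z_j$ and $\Lambda(\hat S_j-\hat K_j)$. It has $m+n$ rows. Its Gram matrix is $\hat S_j$ after the activation and $\hat S_j-(\hat K_j-\hat G_j)\preceq\hat S_{j-1}$ before it. So the bounds on the defects in the proof of Lemma \ref{lem:rec} change only at the first layer of a stage. There they increase by $3\gamma\tr(K+JB)\le3\gamma\tr P\le6\gamma r^2$, where we used $K\preceq Q$ and Lemma \ref{lem:clip}. In total $\sum_l\tr E_l\le\eta+\varepsilon^2r^2$. This adds at most $\varepsilon\kappa r$ to the bound in the proof of Theorem \ref{thm:main}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:deep}}
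\begin{proof}
\emph{The data.} Let $d\to\infty$ and $n=\lceil e^{d/20}\rceil$. Draw $\xi_i\in\{\pm1\}^d$ and $y_i\in\{\pm1/2\}$ uniformly and independently, and put $x_i=\xi_i/\sqrt d$. By Hoeffding's inequality, all Hamming distances are at least $d/4$ with probability at least $1-n^2e^{-d/8}=1-o(1)$. Then $\|x_i-x_j\|\ge1\ge|y_i-y_j|$ for $i\ne j$, so the $1$-Lipschitz function $\min_i(y_i+\|x-x_i\|)$ interpolates the data. By Goujon's density theorem \cite{goujon}, stated in Section \ref{sec:related}, $\inf_LR_L^*=0$. Layers that act as the identity on the samples can be inserted freely, so $R_L^*\to0$.

Write $\E$ and $\|\cdot\|$ for the mean and the $L^2$ norm on the cube. Write $\E_n$, $\|\cdot\|_n$ and $\sd$ for the mean, norm and standard deviation on the sample. Let $\mathcal P$ be spanned by the characters $\chi_S$ with $|S|\le\ell=\lfloor c_0d\rfloor$, where the constant $c_0>0$ is so small that $m=\dim\mathcal P\le n^{1/8}$. On the unit ball of $\mathcal P$ we have $|p|\le\sqrt m$, and this ball has Rademacher complexity at most $\sqrt{m/n}$. The function $\sigma^2$ is $2\sqrt m$-Lipschitz on $[-\sqrt m,\sqrt m]$. By symmetrization and contraction \cite{ledoux}, the expected suprema of $|\E_np-\E p|$ and $|\E_n\sigma(p)^2-\E\sigma(p)^2|$ over the ball are $O(m/\sqrt n)$. Put $\beta=n^{-1/8}$. By Markov's inequality, with probability $1-o(1)$,
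\begin{equation}\label{eq:unif}
|\E_np-\E p|\le\beta,\qquad\big|\|\sigma(p)\|_n-\|\sigma(p)\|\big|\le\beta\qquad(p\in\mathcal P,\ \|p\|\le1).
\end{equation}
Applying this to $\pm p$ also gives $\|p\|_n\le1+2\beta$.

\emph{The quadratic form.} For a function $u$ on the sample with mean $\bar u$, put
\[
\hat u=\bar u+\sum_{1\le|S|\le\ell}\E_n[(u-\bar u)\chi_S]\,\chi_S ,\qquad\text{so that}\qquad\E[\hat up]=\bar u\,\E p+\E_n[(u-\bar u)p]\quad(p\in\mathcal P).
\]
In particular $\|\hat u-\bar u\|\le(1+2\beta)\sd(u)$. Let $\theta=0.99$, and let $\mathcal N\chi_S=\theta^{|S|}\chi_S$ be the noise operator. It preserves nonnegativity and satisfies the hypercontractive inequality $\|\mathcal Nf\|\le\|f\|_{L^{1+\theta^2}}$ \cite{odonnell}. Define
\[
\Gamma(u,v)=\E_n[uv]-\E[\hat u\,\mathcal N\hat v].
\]
This symmetric form vanishes if either argument is constant, and $0\le\Gamma(u,u)\le\sd(u)^2$ for large $d$. Each coordinate function $\chi_j$ has sample variance $\omega_j\in[1-\beta^2,1]$, so $\Gamma(\chi_j,\chi_j)\le\omega_j-\theta\omega_j^2\le0.01+o(1)$. The expectation of $\|\hat y\|^2$ over the labels is at most $m/n$, so $\Gamma(y,y)=1/4-o(1)$ with probability $1-o(1)$. Fix data with all these properties.

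\emph{One neuron.} We claim that there is $\alpha=n^{-\Omega(1)}$ such that all $u,v\ge0$ with disjoint supports satisfy
\begin{equation}\label{eq:rect}
\Gamma(u,v)\le\alpha\sd(u)\sd(v).
\end{equation}
Let $\Pi$ be the projection onto $\mathcal P$. By the minimax theorem and \eqref{eq:unif},
\[
\min_{f\ge0,\ \|f\|\le\|u\|_n}\|\hat u-\Pi f\|=\max_{p\in\mathcal P,\ \|p\|\le1}\big(\E[\hat up]-\|u\|_n\|\sigma(p)\|\big)\le2\beta\|u\|_n ,
\]
because $\E[\hat up]\le\|u\|_n\|\sigma(p)\|_n+\beta\bar u$. Let $\tilde u$ be a minimizer, and define $\tilde v$ likewise. Since $\E[\tilde u\,\mathcal N\tilde v]\ge0$, and $\mathcal N$ has norm at most $\theta^\ell$ on $\mathcal P^\perp$,
\begin{equation}\label{eq:b1}
\Gamma(u,v)=-\E[\hat u\,\mathcal N\hat v]\le\alpha_0\|u\|_n\|v\|_n,\qquad\alpha_0:=\theta^\ell+8\beta=n^{-\Omega(1)} .
\end{equation}
By symmetry, assume that the support of $v$ is a fraction $\mu\le1/2$ of the sample. Cauchy--Schwarz gives $\bar v\le\sqrt\mu\,\|v\|_n$ and $\bar u\le\sqrt{1-\mu}\,\|u\|_n$. Hence $\|v\|_n\le\sqrt2\sd(v)$ and $\sqrt\mu\,\|u\|_n\le\sd(u)$. If $\mu\ge\alpha_0$, then \eqref{eq:b1} gives \eqref{eq:rect} with constant $\sqrt{2\alpha_0}$.

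If $\mu<\alpha_0$, then $\E\tilde v\le(\sqrt{\alpha_0}+2\beta)\|v\|_n$. Hypercontractivity and H\"older's inequality give $\|\mathcal N\tilde v\|\le(\E\tilde v)^a\|\tilde v\|^{1-a}$ with $a=(1-\theta^2)/(1+\theta^2)$. Therefore
\[
\Gamma(u,v)=-\bar u\bar v-\E[(\hat u-\bar u)\mathcal N\hat v]\le(1+2\beta)\sd(u)\big((\sqrt{\alpha_0}+2\beta)^a+2\beta\big)\|v\|_n ,
\]
which again gives \eqref{eq:rect}.

\emph{The network.} Let $f$ be the output of a feasible network of depth $L$. Pair the matrix inequality in \eqref{eq:adv} with the positive semidefinite form $\Gamma$, and apply \eqref{eq:rect} to each row of $Z$. Since $r\le1$,
\[
\Gamma(f,f)\le\frac1d\sum_{j=1}^d\Gamma(\chi_j,\chi_j)+\alpha\tr\big(K(Z)+B(Z)\big)\le0.01+o(1)+2\alpha\sqrt L .
\]
For a small constant $c>0$, $L\le n^c$ and large $d$, this is at most $0.04$. The map $u\mapsto\Gamma(u,u)^{1/2}$ is a seminorm bounded by $\|u\|_n$. Hence $\|f-y\|_n\ge1/2-o(1)-0.2\ge1/4$.
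\end{proof}
\end{document}
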